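\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\Hc}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{All or Half: The Robust Radius Reached by\\
Kernel Classifiers of Quasi-Polynomial Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the RKHS norm needed to classify correctly the $\epsilon$-balls around
$n$ training points, when perturbations are measured in an arbitrary norm
on~$\R^d$ and the kernel is bounded and chosen before seeing the data.
Let the data have diameter at most one and classes $\delta$ apart, so that all
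radii below $\delta/2$ are feasible, and keep $\delta$ and $\epsilon$ fixed.
We prove that (i)~in every norm, a Gaussian kernel reaches any $\epsilon<\delta/4$
with an RKHS norm quasi-polynomial in $n$ and~$d$;
(ii)~for $\ell_\infty$ perturbations with $\epsilon=\delta/4$ and $d\ge n^2$,
every kernel needs norm $\exp(\Omega(\sqrt n))$ on some linearly separable
dataset; and (iii)~over the finite-dimensional subspaces of any Banach space, the
critical radius for quasi-polynomial norm is $\delta/2$ if the space has finite
cotype, and $\delta/4$ otherwise.
For $n\ge d$, $\delta\le 1/(2\log n)$ and data located anywhere in~$\R^d$, we also
determine the radius reachable with polynomial norm, up to a factor $O(\log^2 n)$.
The upper bounds carry over to the width and number of updates in adversarial
training of two-layer ReLU networks.
\end{abstract}

\section{Introduction}

A robust classifier has to label a whole neighborhood of each example, and this
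may take a much more complex model than labeling the examples alone.
\citet{bietti} proposed to measure the complexity of a network by its norm in a
reproducing kernel Hilbert space (RKHS). They observed that adversarial
training~\citep{madry} with a large radius inflates their upper bound on this norm,
and suggested that the cause is the need to separate balls. They also noted that
their approach is tied to Euclidean perturbations, and offered only heuristic
extensions to other geometries such as~$\ell_\infty$.

These remarks lead to a basic question: for which perturbation norms, and up to
which radius, can a kernel classifier of moderate norm be robust?
The question concerns every linear model on a fixed representation, including the
tangent kernel of any architecture.

In this paper, we answer it for all norms, in the worst case over datasets.
If the classes are $\delta$ apart, the nearest neighbor rule is robust at every
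radius below~$\delta/2$. Replacing the norm by a Euclidean one may lose a factor
$\sqrt d$ in this radius. We show that with a quasi-polynomial RKHS norm, the loss is
never more than a factor arbitrarily close to two. For $\ell_\infty$, the factor two
is exact, and the RKHS norm jumps to $\exp(\Omega(\sqrt n))$ at that point.
No Banach space has a threshold strictly between these two radii.

\paragraph{Summary of the contributions.}
Data have diameter at most one. Unless stated otherwise, $\delta$ and $\epsilon$ are fixed.
\begin{itemize}
\item We give a quasi-polynomial upper bound for the Gaussian kernel, valid in every
norm when $\epsilon<\delta/4$, and for all $\epsilon<\delta/2$ under a cotype
assumption (Theorem~\ref{thm:upper}). It yields quasi-polynomial guarantees for
adversarial training of ReLU networks (Proposition~\ref{prop:train}).
\item We prove a lower bound $\exp(\Omega(\sqrt n))$ for all kernels in
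$\ell_\infty^d$ at $\epsilon=\delta/4$ and $d\ge n^2$ (Theorem~\ref{thm:lower}).
Together, the two bounds give the critical radius of every Banach space
(Theorem~\ref{thm:main}).
\item For $n\ge d$, $\delta\le1/(2\log n)$ and data located anywhere, we show that the
radius reachable with polynomial norm is, up to a factor $O(\log^2n)$, equal to $\delta$
divided by the distortion of the norm into~$L_1$ (Theorem~\ref{thm:poly}).
\end{itemize}

\paragraph{Related work.}
\citet{gao} analyze adversarial training in the kernel regime for general
perturbation sets, with a width exponential in~$d$. For Euclidean perturbations of
pairwise separated points on a sphere, \citet{zhang} obtain a width polynomial in
$d$ and $n^{1/(\delta(\delta-2\epsilon))}$. \citet{dirksen} separate small Euclidean
balls with random networks. We know of no earlier bound subexponential in both $n$ and $d$
that covers general norms, or $\ell_\infty$, at a constant fraction of the optimal radius.
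\citet{bhatta} give learning guarantees in terms of a robust kernel margin,
which is the kind of quantity that we estimate. Robust memorization with weights tailored to
the data~\citep{egosi} is a different problem, to which our lower bounds do not apply.

Lower bounds for arbitrary kernels go back to \citet{bendavid}; see also
\citet{kothari}. The difficulty here is that both classes must be unions of few
balls, with all pairs of opposite labels well separated.
Cotype was used by \citet{gyang} to limit randomized smoothing, which already loses
a power of $d$ in $\ell_p$ for $p>2$. Theorem~\ref{thm:poly} is close in spirit to the
characterizations of norms that embed uniformly in Hilbert space~\citep{amm} or admit
short sketches~\citep{akr}. Sketches must succeed with constant advantage, whereas our
classifiers may have a polynomially small margin, so a different argument is needed.
The sources of our techniques are credited where they are used.

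\section{Robust Separation in an RKHS}

In this section, we define the cost of robust separation, bound it from above and
below, and combine the bounds. Throughout, $\log$ is in base two, and $C$ denotes an
absolute constant whose value may change between occurrences.

\subsection{The norm needed to separate balls}

Let $X=(\R^d,\|\cdot\|)$ be a normed space, and let $n\ge2$, $0<\delta\le1$ and
$0<\epsilon<\delta/2$. An \emph{$(n,\delta)$-dataset} $S$ consists of at most $n$ points
$x_i\in X$ with labels $y_i\in\{-1,1\}$, such that
\[
\|x_i-x_j\|\le1\ \text{ for all }i,j,\qquad
\|x_i-x_j\|\ge\delta\ \text{ whenever }y_i\ne y_j .
\]
By a \emph{kernel} we mean $K(z,z')=\langle\Phi(z),\Phi(z')\rangle$, where $\Phi$ is a
Borel map from $X$ to the unit ball of a separable Hilbert space. Neither continuity nor
invariance is assumed. With $\Hc$ the RKHS of~$K$, define
\begin{align*}
M_K(S,\epsilon)&=\inf\{\|f\|_\Hc:\ y_if(z)\ge1\text{ whenever }\|z-x_i\|\le\epsilon\},\\
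M_X(n,\delta,\epsilon)&=\inf_K\ \sup_S\ M_K(S,\epsilon),
\end{align*}
where $S$ ranges over $(n,\delta)$-datasets. Thus $1/M_K$ is the best robust margin.
The kernel may depend on $X,n,\delta,\epsilon$, but not on~$S$.

\subsection{Upper bounds for the Gaussian kernel}

By John's theorem, there is a Euclidean norm $|\cdot|$ with
$|z|\le\|z\|\le\sqrt d\,|z|$. For $\ell_\infty$, one can take $|z|=\|z\|_2/\sqrt d$.
We fix such a norm and set $G(z,z')=\exp(-|z-z'|^2/2)$.
A normed space has \emph{cotype} $q\in[2,\infty)$ with constant $C_q$ if, for every finite
family of vectors $u_i$ and independent uniform signs~$s_i$,
\[
\Big(\sum_i\|u_i\|^q\Big)^{1/q}\le C_q\Big(\E\Big\|\sum_is_iu_i\Big\|^2\Big)^{1/2}.
\]

\begin{theorem}[Upper bounds]\label{thm:upper}
For every norm on $\R^d$ and every $(n,\delta)$-dataset $S$,
\[
M_G(S,\epsilon)\le(2dD)^{CD},
\]
where $D$ may be chosen as follows.
\begin{enumerate}
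\item[(a)] If $\epsilon<\delta/4$, then $D=\log^2n/(\delta-4\epsilon)$.
\item[(b)] If $X$ has cotype $q$ with constant $C_q$, then
$D=\big(CC_q\log(nd)/(\delta-2\epsilon)\big)^{2q+5}$.
\item[(c)] In all cases, $D=\sqrt n\,\log^2n/(\delta-2\epsilon)$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:upper}, builds a separating polynomial of degree $O(D)$.
In case~(a), this degree depends on neither the norm nor the dimension.

\paragraph{Where the constant $4$ comes from.}
Two balls with opposite labels are separated by a slab of width $\delta-2\epsilon$.
When $\delta>4\epsilon$, the slab is wider than a ball, so no third ball reaches both
of its sides. One of the two sides therefore meets at most half of the balls, while
containing one of our two balls entirely. Passing to that side $O(\log n)$ times leads
to a region where one class dominates. The proof carries this out with polynomial
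approximations of half-spaces, whose errors are absorbed by a weighted majority argument.

\subsection{A lower bound for every kernel}

At $\delta=4\epsilon$, a third ball may touch both sides of the slab. The next result
shows that no other construction can avoid this obstacle.

\begin{theorem}[Lower bound at half of the optimal radius]\label{thm:lower}
Let $X=\ell_\infty^d$ with $d\ge n^2$, and let $0<\delta\le1$. For every kernel $K$, there
is a linearly separable $(n,\delta)$-dataset $S$ in $[-\delta/2,\delta/2]^d$ such that
\[
M_K(S,\delta/4)\ge\tfrac1{15}\,e^{\sqrt n/12}.
\]
\end{theorem}

For fixed $\delta$ and $d$ polynomial in $n$, the exponent is optimal up to logarithmic
factors, by Theorem~\ref{thm:upper}(c). The proof only evaluates $\Phi$ on a cube, so it
also applies to unbounded kernels once they are normalized on that cube.
It confirms, in the worst case and for $\ell_\infty$, the explanation suggested
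by~\citet{bietti}: separating balls can be far more expensive than separating their centers.

The hard task is to decide whether a sign matrix has a row of $+1$'s or a column of
$-1$'s. Each row and each column gives one ball, and every row meets every column, which
provides the separation. In Appendix~\ref{app:lower}, we construct measures on the two
kinds of matrices that agree on low-degree polynomials, up to an exponentially small correction.

The obstacle is specific to fixed representations. For $\ell_\infty$, the function
\[
z\mapsto\sum_iy_i\Big(\delta-2\epsilon-\sum_{k=1}^d\big(|z_k-x_{ik}|-\epsilon\big)_+\Big)_+
\]
has the correct sign on every ball for all $\epsilon<\delta/2$. It is a ReLU network with
two hidden layers and $O(nd)$ units.

\subsection{The critical radius of a Banach space}

Let $E$ be a real Banach space. Call a ratio $\rho\in(0,1/2)$ \emph{attainable} in $E$ if
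there is a constant $\kappa=\kappa(E,\rho)$ such that
\[
\log M_X(n,\delta,\rho\delta)\le\big(\kappa\log(nd)/\delta\big)^\kappa
\]
for all $n,d,\delta$ and all $d$-dimensional subspaces $X$ of~$E$.

\begin{theorem}[All or half]\label{thm:main}
Exactly one of the following holds.
\begin{enumerate}
\item[(a)] $E$ has finite cotype, and every $\rho<1/2$ is attainable.
\item[(b)] $E$ does not have finite cotype, every $\rho<1/4$ is attainable, and no $\rho>1/4$ is.
Moreover, for each $\rho\in(1/4,1/2)$ and each $n$, some subspace $X$ of dimension $n^2$ satisfies
$M_X(n,\delta,\rho\delta)\ge\frac1{15}e^{\sqrt n/12}$ for all $\delta\le1/2$.
\end{enumerate}
In both cases, the upper bounds are achieved by Gaussian kernels.
\end{theorem}

\begin{proof}
Cotype constants pass to subspaces, so the attainability claims follow from
Theorem~\ref{thm:upper}(a,b). Suppose that $E$ does not have finite cotype. By the theorem of
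\citet{mp}, for every $d$ and every $\tau>1$ it has a $d$-dimensional subspace $X$ with
coordinates in which $\|u\|_\infty\le\|u\|\le\tau\|u\|_\infty$. Take $d=n^2$ and $\tau=4\rho$.
In the norm of $X$, a dataset from Theorem~\ref{thm:lower} has classes at least $\delta$ apart
and diameter at most $4\rho\delta\le1$. Its balls of radius $\rho\delta$ contain the
$\ell_\infty$ balls of radius~$\delta/4$, so the lower bound applies.
\end{proof}

The first case includes $\ell_p$ and the Schatten $p$-norms for
$1\le p<\infty$~\citep{tj}, and thus the nuclear norm. The second includes $\ell_\infty$
and the operator norm.

\section{Polynomial Norms and Guarantees for Training}

We now ask when a quasi-polynomial norm can be replaced by a polynomial one.
We then transfer the upper bounds to finite networks.

\subsection{The radius reached with a polynomial norm}

Let $\Delta(X)$ be the least $\Delta$ for which some linear map $T:X\to L_1$ satisfies
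$\|u\|\le\|Tu\|_1\le\Delta\|u\|$. It is classical that $\Delta(\ell_p^d)=1$ for $p\le2$, and
that $\Delta(\ell_p^d)$ has order $d^{1/2-1/p}$ for $2<p\le\infty$.

\begin{theorem}[The polynomial range]\label{thm:poly}
Let $X$ be any normed space of dimension $d$.
\begin{enumerate}
\item[(a)] If $\epsilon\le\delta/(3\Delta(X))$, then $M_X(n,\delta,\epsilon)\le4n^2$.
\item[(b)] If $\delta\le1/(2\log n)$, $r\ge1$ is an integer, and
$C\,8^r\log^2(nd)\,\delta/\Delta(X)\le\epsilon<\delta/2$, then
\[
M_X(n,\delta,\epsilon)\ge\tfrac12(n/2)^r.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:poly}. Part~(a) uses a Laplace kernel composed with~$T$.
For $n\ge d$, part~(b) says that no kernel improves on its radius by more than
$O(\log^2n)$ while keeping a polynomial norm. For fixed $p>2$ and fixed $\epsilon/\delta$,
taking $d=n$ and $\delta=1/(2\log n)$ gives $M_{\ell_p^d}\ge n^{\Omega(\log n)}$.
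Hence the bounds in Theorem~\ref{thm:upper}(a,b) cannot be made polynomial in $n$, $d$ and
$1/\delta$. We do not determine the best power of the logarithm in their exponents.

Part~(b) uses the fact that the kernel must serve datasets located anywhere in~$X$.
Unlike Theorem~\ref{thm:lower}, it makes no claim about kernels tailored to one known
unit ball containing the data.

\subsection{Adversarial training and generalization}

Use orthonormal coordinates for $|\cdot|$ with the origin at $x_1$, and write $\tilde z=(z,1)$.
For even~$m$, consider
\[
f_W(z)=\frac1{\sqrt m}\sum_{j=1}^ma_j\langle w_j,\tilde z\rangle_+ .
\]
For $j\le m/2$, fix $a_j=1=-a_{j+m/2}$ and initialize $w_j=w_{j+m/2}$ with independent
standard Gaussian vectors. At each step, an adversary supplies an index $i$ and a point $z$
with $\|z-x_i\|\le\epsilon$. If $y_if_W(z)<1$, we perform the hinge loss update
$W\leftarrow W+y_i\nabla_Wf_W(z)$, where the ReLU has derivative zero at the origin.

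\begin{proposition}[Adversarial training]\label{prop:train}
Let $M=M_G(S,\epsilon)$ and $0<\beta<1$. If $m\ge(2M)^C(d+\log(1/\beta))$, then with
probability at least $1-\beta$ over the initialization, no adversary can cause more than
$(2M)^C$ updates.
\end{proposition}

By Theorem~\ref{thm:upper}, a quasi-polynomial width and number of updates thus suffice in
every norm, for fixed $\delta$ and $\epsilon<\delta/4$. If the adversary finds a violated
margin whenever one exists, the final network is correct on all the balls. The cost of
finding these points is not counted. The bounds are asymptotic, but the condition on the
radius is realistic: \citet{yyang} report an $\ell_\infty$ separation of about $0.21$ on
CIFAR10, where $\epsilon=8/255$ is customary.

The result also bounds adversarial test error. Suppose that the data distribution is
supported on the labeled balls of radius $\epsilon_0<\epsilon$ around the points of~$S$.
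Process $t$ independent examples, each attacked once by such an exact adversary with radius
$\epsilon-\epsilon_0$. The adversarial error of an iterate at this radius is at most the
conditional probability of an update at the next step. On the event of
Proposition~\ref{prop:train}, a uniformly chosen iterate therefore has expected adversarial
error at most $(2M)^C/t$.

\appendix

\bigskip\noindent
Appendices~\ref{app:upper}, \ref{app:lower} and~\ref{app:poly} prove
Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:poly}, respectively.
Appendix~\ref{app:train} proves Proposition~\ref{prop:train}.

\section{Details on the Upper Bounds}\label{app:upper}

Since $G$ is translation invariant, assume $x_1=0$. All the balls then lie in
$\Omega=\{z:\|z\|\le2\}$. We may assume that both labels occur, since otherwise a constant
polynomial separates the data.

\subsection{Polynomials and their RKHS norms}

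Say that a polynomial has \emph{complexity at most $D$} if it is a sum of terms
$\alpha\,\ell_1(z)\cdots\ell_k(z)$ with $k\le D$, where the $\ell_j$ are linear functionals of
dual norm at most one, and the coefficients satisfy $\sum|\alpha|\le2^D$.
Complexity bounds add under products, and are preserved by convex combinations.

Each such functional is $\langle w,\cdot\rangle$ with $|w|\le\sqrt d$. The expansion
\[
G(z,z')=e^{-|z|^2/2}e^{-|z'|^2/2}\sum_{k\ge0}\frac{\langle z^{\otimes k},z'^{\otimes k}\rangle}{k!}
\]
shows that $e^{-|z|^2/2}\ell_1(z)\cdots\ell_k(z)$ has RKHS norm at most $\sqrt{k!}\,d^{k/2}$.
Moreover, $e^{2-|z|^2/2}\ge1$ on~$\Omega$. Thus, if $F$ has complexity at most $D\ge1$ and
$y_iF\ge1$ on each ball, multiplying it by $e^{2-|z|^2/2}$ gives
\[
M_G(S,\epsilon)\le e^2\,2^D(dD)^{D/2}.
\]
It suffices to find such an $F$ of complexity $O(D)$ in each case of Theorem~\ref{thm:upper}.

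We use the following standard approximation of a step function~\citep[see, e.g.,][]{dgjsv}.

\begin{lemma}\label{lem:step}
Let $\theta\in\R$, $0<\eta\le1$ and $0<\beta\le1/2$. There is a polynomial
$p:[-4,4]\to[0,1]$ with $p(t)\le\beta$ for $t\le\theta$ and $p(t)\ge1-\beta$ for
$t\ge\theta+\eta$ in this interval, such that $z\mapsto p(\ell(z)-b)$ has complexity at most
$C\eta^{-1}\log(1/\beta)$ whenever $\ell$ has dual norm at most one and $|b|\le2$.
\end{lemma}

\begin{proof}
Apply Jackson's theorem to the ramp rising from $1/6$ to $5/6$ on $[\theta,\theta+\eta]$.
This gives a polynomial of degree $O(1/\eta)$ within $1/6$ of the ramp on $[-4,4]$.
Compose it with $u\mapsto\Pr(\mathrm{Bin}(k,u)>k/2)$, where $k=O(\log(1/\beta))$.
Hoeffding's inequality gives the required values. By its Chebyshev expansion, a polynomial of
degree $j\ge1$ bounded by one on $[-1,1]$ has coefficients of total absolute value at most $C^j$.
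Substituting $\ell(z)-b$ costs a further factor of at most~$3^j$.
\end{proof}

\subsection{The halving argument}

For a finite set $\Lambda$ of functionals of dual norm at most one, write
$\|u\|_\Lambda=\max_{\ell\in\Lambda}|\ell(u)|\le\|u\|$.
The next proof combines the weighted majority potential~\citep{lw} with the minimax form of
boosting~\citep{freund}. Cutting along slabs that a ball cannot cross is also the idea behind
the $\ell_\infty$ nearest neighbor structure of~\citet{indyk}.

\begin{lemma}\label{lem:halving}
Let $x_1,\dots,x_N\in\Omega$ carry labels $y_i$ of both signs, and let $0<\eta\le1$.
Suppose that $\|x_i-x_j\|_\Lambda\ge4\epsilon+\eta$ whenever $y_i\ne y_j$.
Then some polynomial $F$ of complexity at most $C\eta^{-1}\log^2N$ satisfies $y_iF\ge1$ on
$B_i=\{z\in\Omega:\|z-x_i\|_\Lambda\le\epsilon\}$ for every~$i$.
\end{lemma}

\begin{proof}
For each pair with opposite labels, choose $\ell_{ij}=-\ell_{ji}\in\pm\Lambda$ with
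$\ell_{ij}(x_i-x_j)\ge4\epsilon+\eta$, and set
\begin{equation}\label{eq:h}
h_{ij}(z)=\ell_{ij}\Big(z-\frac{x_i+x_j}2\Big).
\end{equation}
Then $|h_{ij}|\le4$ on $\Omega$. Take $p$ from Lemma~\ref{lem:step} with threshold $\epsilon$,
gap $\eta/2$ and $\beta=(8N)^{-5}$, and call $g_{ij}=p\circ h_{ij}$ a \emph{filter}.
Say that $g_{ij}$ \emph{rejects} the index $l$ if $h_{ij}(x_l)\le0$.
Filters map $\Omega$ to $[0,1]$ and have three properties.
\begin{enumerate}
\item[(F1)] On $B_i$ we have $h_{ij}\ge\epsilon+\eta/2$, hence $g_{ij}\ge1/2$.
\item[(F2)] If $g_{ij}$ rejects $l$, then $h_{ij}\le\epsilon$ on $B_l$, hence $g_{ij}\le\beta$ there.
\item[(F3)] Every index is rejected by $g_{ij}$ or by $g_{ji}$, because $h_{ji}=-h_{ij}$.
\end{enumerate}

Let $(l,z)$ be any finitely supported random pair with $z\in B_l$. We construct products $P_k$ of
$k$ filters, starting from $P_0=1$. Write $Z_k=\E P_k(z)$, and give the index $l$ the weight
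$2^{-r_l}$, where $r_l$ counts the factors of $P_k$ that reject it.
Stop as soon as $|\E y_lP_k(z)|\ge Z_k/2$.

If we do not stop, each class contributes at least $Z_k/4$ to $Z_k$. There are then indices $i,j$
with opposite labels such that $\E[P_k(z)\one\{l=i\}]$ and $\E[P_k(z)\one\{l=j\}]$ are both at least
$Z_k/(4N)$. By (F3), one of $g_{ij},g_{ji}$ rejects indices carrying at least half of the total
weight. Multiply $P_k$ by that filter to obtain $P_{k+1}$. By (F1), $Z_{k+1}\ge Z_k/(8N)$, while the
total weight is multiplied by at most~$3/4$.

After $k$ steps, every index thus satisfies $2^{-r_l}\le N(3/4)^k$, so that
$r_l\ge\frac25k-\log N$. With (F2), this gives
\[
(8N)^{-k}\le Z_k\le\beta^{\frac25k-\log N}=(8N)^{-2k+5\log N}.
\]
Hence $k\le5\log N$. The construction must therefore stop, and at that point
\[
|\E y_lP_k(z)|\ge\gamma_0:=\tfrac12(8N)^{-5\log N}.
\]

Let $\mathcal P$ be the finite set of products of at most $5\log N$ filters, taken with either sign.
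The vectors $(y_lP(z))_{P\in\mathcal P}$ with $z\in B_l$ form a compact set, and we have shown that
every point of its convex hull has a coordinate at least $\gamma_0$. By the minimax theorem, some
convex combination $F_0$ of elements of $\mathcal P$ satisfies $y_lF_0\ge\gamma_0$ on every $B_l$.
Take $F=F_0/\gamma_0$. Each filter has complexity $O(\eta^{-1}\log N)$ and
$\log(1/\gamma_0)=O(\log^2N)$, which gives the claimed bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

For each pair with opposite labels, choose $\ell_{ij}=-\ell_{ji}$ of dual norm one with
$\ell_{ij}(x_i-x_j)\ge\delta$. Let $\Lambda$ be the set of these functionals, so that
$|\Lambda|\le n^2$, and let $\gamma=\delta-2\epsilon$.

\paragraph{Case (a).}
Apply Lemma~\ref{lem:halving} with $\eta=\delta-4\epsilon$. Each set $B_i$ contains the ball of
radius $\epsilon$ around~$x_i$.

\paragraph{Case (b).}
We cover the balls by much smaller balls for $\|\cdot\|_\Lambda$, and apply the lemma to these.
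Recall that $A\subset\R^t$ \emph{$\alpha$-shatters} a set $I$ of coordinates if there are levels
$\theta_i$ such that, for each $s\in\{-1,1\}^I$, some $a\in A$ has $s_i(a_i-\theta_i)\ge\alpha$ for all
$i\in I$. We use two published results.
\begin{itemize}
\item If $0<\alpha\le1$ and $A\subset[-2,2]^t$ $\alpha$-shatters no set of more than $v\ge1$ coordinates,
then a subset of $A$ whose points are pairwise more than $8\alpha$ apart in $\ell_\infty$ has size at most
$\exp(Cv\log^2(2t/\alpha))$ (\citealp{abch}; \citealp[Theorem~12.8]{ab}).
\item For any family $(z_s)_{s\in\{-1,1\}^k}$ in a $d$-dimensional normed space, the vectors
$u_i=\E_s[s_iz_s]$ satisfy
$(\E_s\|\sum_is_iu_i\|^2)^{1/2}\le C\log(2d)\,(\E_s\|z_s\|^2)^{1/2}$ \citep{pisier}.
\end{itemize}
Take $A=\{(\ell(z))_{\ell\in\Lambda}:z\in\Omega\}$ and $\alpha=\gamma/64$. Suppose that the coordinates
$\ell_1,\dots,\ell_k$ are shattered, with witnesses $z_s\in\Omega$. Then
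$\|u_i\|\ge\ell_i(u_i)=\E_s[s_i(\ell_i(z_s)-\theta_i)]\ge\alpha$.
Cotype and Pisier's inequality give $\alpha k^{1/q}\le CC_q\log(2d)$.
We may therefore take $v=(CC_q\log(2d)/\gamma)^q$.

In the union of the balls of each class, choose a maximal set of points that are pairwise more than
$\gamma/8$ apart for $\|\cdot\|_\Lambda$, and give these points the label of the class.
Their total number $N$ satisfies $\log N\le Cv\log^2(n/\gamma)$, and their
$\|\cdot\|_\Lambda$-balls of radius $\gamma/8$ cover the respective unions.
If $z,z'$ lie in original balls $i,j$ with opposite labels, then
\[
\|z-z'\|_\Lambda\ge\ell_{ij}(z-z')\ge\gamma=4\cdot\frac\gamma8+\frac\gamma2 .
\]
Lemma~\ref{lem:halving} applies with radius $\gamma/8$ and $\eta=\gamma/2$. Since
$\log(n/\gamma)\le2\gamma^{-1}\log n$, the resulting complexity is at most
\[
C\gamma^{-1}v^2\log^4(n/\gamma)\le\big(CC_q\log(nd)/\gamma\big)^{2q+5}.
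\]

\paragraph{Case (c).}
Let $\beta=1/(8n)$. The function $h_{ij}$ in~\eqref{eq:h} is at least $\gamma/2$ on ball $i$ and at most
$-\gamma/2$ on ball~$j$. Lemma~\ref{lem:step} gives $g_{ij}:\Omega\to[0,1]$, of complexity
$O(\gamma^{-1}\log n)$, that is at least $1-\beta$ on ball $i$ and at most $\beta$ on ball~$j$.

The product of at most $n$ variables in $\{0,1\}$ is approximated within $\beta$ by a multilinear
polynomial of degree $k=O(\sqrt{n\log n})$ \citep{bcwz}. By multilinearity, the same error bound holds
for variables in $[0,1]$. By M\"obius inversion, the coefficients have total absolute value at most $(Cn)^k$.
Let $Q_i$ be this polynomial evaluated at $(g_{ij})_{j:y_j\ne y_i}$.
Then $Q_i\ge-\beta$ on $\Omega$, $Q_i\ge7/8-\beta$ on ball $i$, and $Q_i\le2\beta$ on balls with the
opposite label. Thus $F=2\sum_iy_iQ_i$ has margin at least $2(7/8-2n\beta)\ge1$, and complexity
$O(k\gamma^{-1}\log n)$. \qed

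\section{Details on the $\ell_\infty$ Lower Bound}\label{app:lower}

For a signed measure $\lambda$, we write $\|\lambda\|_1$ for its total variation norm.

\subsection{Rows against columns}

\begin{lemma}\label{lem:rowcol}
Let $r\ge1$ and $m\ge16r^2$ be integers. There are nonnegative measures $\mu,\nu$ and a signed
measure $\sigma$ on $\{-1,1\}^{m\times m}$ with the following properties.
\begin{enumerate}
\item[(i)] $\mu$ is supported on matrices with a row of $+1$'s, $\nu$ is supported on matrices with a
column of $-1$'s, and each has mass at least one.
\item[(ii)] $\|\sigma\|_1\le6e^{-r/2}$.
\item[(iii)] $\lambda=\mu-\nu-\sigma$ satisfies $\|\lambda\|_1\le12$, and every polynomial of degree at
most $r$ in the entries has integral zero under~$\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: extrapolation.}
We use quadratically spaced nodes, as in the dual polynomial of~\citet{spalek}.
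Let $t_0=1$ and $t_j=8j^2$ for $1\le j\le r$. Every univariate polynomial $p$ of degree at most $r$ satisfies
\begin{equation}\label{eq:lagrange}
p(0)=\sum_{j=0}^rc_j\,p(t_j),\qquad c_j=\prod_{l\ne j}\frac{t_l}{t_l-t_j}.
\end{equation}
Here $c_0>0$ and $\sum_jc_j=1$. For $j\ge1$,
\[
|c_j|=\frac2{8j^2-1}\cdot\frac{(r!)^2}{(r-j)!\,(r+j)!}
=\frac2{8j^2-1}\prod_{l=1}^j\Big(1-\frac j{r+l}\Big)
\le\frac2{7j^2}\,e^{-j^2/(2r)}.
\]
Write $c_j^\pm=\max(\pm c_j,0)$ and $\kappa=1/(16r)$. Then
\begin{equation}\label{eq:mass}
\sum_jc_j^-e^{\kappa t_j}\le\frac27\cdot\frac{\pi^2}6<\frac12,
\qquad 1\le\sum_jc_j^+\le\frac32 .
\end{equation}

\emph{Step 2: measures on words.}
We write signed measures on finite words in two letters $a,b$ as formal series. Multiplication is
concatenation, and $1$ is the empty word. Set
\begin{gather*}
A_\pm=\sum_jc_j^\pm a^{t_j},\qquad B_\pm=\sum_jc_j^\pm b^{t_j},\\
U=1+A_-+A_-B_-+A_-B_-A_-+\cdots,\\
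V=1+B_-+B_-A_-+B_-A_-B_-+\cdots.
\end{gather*}
By~\eqref{eq:mass}, both series have mass at most $2$, even if a word of length $k$ is counted with
weight~$e^{\kappa k}$. Since $A_-V=U-1$ and $B_-U=V-1$,
\begin{equation}\label{eq:identity}
(1+A_-)V=U+V-1=(1+B_-)U.
\end{equation}
Let $\bar U,\bar V$ be the restrictions to words of length at most $m/2$. Each restriction removes mass
at most $2e^{-\kappa m/2}\le2e^{-r/2}$. Define
\[
\mu=A_+\bar V,\qquad\nu=B_+\bar U,\qquad\sigma=(1+A_-)\bar V-(1+B_-)\bar U.
\]
All words involved have length at most $m$, because $t_j\le m/2$. The words of $\mu$ begin with $a$,
those of $\nu$ begin with $b$, and both measures have mass at least one.
By~\eqref{eq:identity}, $\|\sigma\|_1\le2\cdot\frac32\cdot2e^{-r/2}$. Finally,
\begin{equation}\label{eq:lambda}
\lambda=\mu-\nu-\sigma=(A_+-A_--1)\bar V-(B_+-B_--1)\bar U,
\end{equation}
so that $\|\lambda\|_1\le2\cdot3\cdot2$.

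\emph{Step 3: from words to matrices.}
Let $|w|_a$ and $|w|_b$ count the letters of a word $w$ of length at most~$m$. Complete it to
$w\,a^{m-|w|_a}\,b^{m-|w|_b}$. Number the $m$ letters $a$ by a uniform random permutation, and independently do
the same for the letters~$b$. Put $Z_{ij}=1$ if the $a$ numbered $i$ precedes the $b$ numbered $j$, and
$Z_{ij}=-1$ otherwise. We transport the three measures by this random map, which preserves the mass of
nonnegative measures and does not increase total variation. An initial $a$ gives a row of $+1$'s and an
initial $b$ gives a column of $-1$'s. This proves (i), (ii) and the norm bound in (iii).

Let $\chi$ be a monomial of degree at most $r$, and fix a word $u$ of length at most $m/2$.
For an integer $0\le t\le m/2$, the completion of $a^tu$ is
\[
a^t\,u\,a^{m-|u|_a-t}\,b^{m-|u|_b}.
\]
Condition on the numbering of the letters $b$. Row $i$ is then determined, in a way that does not depend
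on~$t$, by the location of the $a$ numbered $i$: in the first block, at a specified position of $u$, or in the
last block of $a$'s. The monomial involves $k\le r$ rows. Consider an assignment of locations to these rows,
with $k_1$ in the first block, $k_2$ in the last block, and the others at distinct positions of~$u$.
Its probability is
\[
\frac{(t)_{k_1}\,(m-|u|_a-t)_{k_2}}{(m)_k},
\]
where $(t)_k$ denotes the falling factorial. Hence the expectation of $\chi(Z)$ for the word $a^tu$ is a
polynomial in $t$ of degree at most~$r$. The same argument with columns applies to $b^tu$.
By~\eqref{eq:lagrange}, $\chi$ has integral zero under both terms of~\eqref{eq:lambda}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We hide the matrix in random coordinates, as in the degree/discrepancy method of~\citet{sherstov}.
Let $m=\lfloor n/2\rfloor$, $r=\lfloor\sqrt m/4\rfloor$ and $h=\delta/4$. Choose uniformly and
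independently an injection $J:[m]^2\to[d]$ and signs $s\in\{-1,1\}^d$. With $(e_k)$ the canonical basis,
the positive and negative examples are
\[
x_i^+=2h\sum_{j=1}^ms_{J(i,j)}e_{J(i,j)},\qquad
x_j^-=-2h\sum_{i=1}^ms_{J(i,j)}e_{J(i,j)}.
\]
They lie in $[-\delta/2,\delta/2]^d$, and $x_i^+,x_j^-$ differ by $\delta$ in coordinate $J(i,j)$.
They are separated by the linear function $z\mapsto\sum_ks_kz_k$.
If $n<32$, the claim follows from $M_K\ge1$. Assume from now on that $n\ge32$, so that $r\ge1$.

Place the measures of Lemma~\ref{lem:rowcol} on the coordinates in the range of $J$, and fill the other
coordinates with independent uniform signs. This gives measures $\mu_J,\nu_J,\sigma_J,\lambda_J$ on
vectors $\zeta\in\{-1,1\}^d$. Write $s\zeta$ for the coordinatewise product. If row $i$ of the matrix consists
of $+1$'s, then $\|hs\zeta-x_i^+\|_\infty\le h$. If column $j$ consists of $-1$'s, then
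$\|hs\zeta-x_j^-\|_\infty\le h$. Any $f$ that separates the balls with margin one thus satisfies
\begin{equation}\label{eq:dual}
2\le\int f(hs\zeta)\,d(\mu_J-\nu_J)(\zeta)\le\|f\|_\Hc\big(\|\Psi\|+6e^{-r/2}\big),
\qquad\Psi=\int\Phi(hs\zeta)\,d\lambda_J(\zeta).
\end{equation}
Expand $\Phi(h\zeta)=\sum_{I\subset[d]}\phi_I\chi_I(\zeta)$, where $\chi_I(\zeta)=\prod_{k\in I}\zeta_k$ and
$\sum_I\|\phi_I\|^2\le1$. By Parseval's identity,
\[
\E_s\|\Psi\|^2=\sum_I\|\phi_I\|^2\Big(\int\chi_I\,d\lambda_J\Big)^2.
\]
The integral is at most $12$ in absolute value. It vanishes unless $|I|>r$ and $I$ lies in the range of~$J$.
For a fixed $I$, this inclusion has probability at most $(m^2/d)^{|I|}\le4^{-|I|}$.
Some choice of $(J,s)$ therefore has $\|\Psi\|\le12\cdot2^{-r}$, and~\eqref{eq:dual} gives
$\|f\|_\Hc\ge e^{r/2}/9$. Since $m\ge0.48n$, we have $r/2\ge\sqrt n/12-1/2$. The theorem follows from
$9\sqrt e<15$. \qed

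\section{Details on the Polynomial Range}\label{app:poly}

Write $\Delta=\Delta(X)$. The infimum defining it is attained: seminorms $\|Tu\|_1$ are exactly the
functions $\int|\xi(u)|\,d\pi(\xi)$ for finite measures $\pi$ on the dual unit sphere, and weak compactness applies.

\subsection{Proof of Theorem~\ref{thm:poly}(a)}

Let $T$ attain $\Delta$, and let $K(z,z')=\exp(-b\|T(z-z')\|_1)$ with $e^{b\delta/3}=2n$.
This is a kernel because $L_1$ has negative type. The function $f=\sum_jy_jK(x_j,\cdot)$ has norm at most~$n$.
If $\|z-x_i\|\le\epsilon$, then $\|T(z-x_i)\|_1\le\delta/3$, and hence $\|T(z-x_j)\|_1\ge2\delta/3$ when
$y_j\ne y_i$. Therefore $y_if(z)\ge\frac1{2n}-\frac n{4n^2}=\frac1{4n}$, and $4nf$ has margin one. \qed

\subsection{Two consequences of large distortion}

\begin{lemma}\label{lem:hb}
If $\Delta>1$, there are probability measures $P,Q$ on the unit sphere $\Sigma$ of $X$ such that, for
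every linear functional $\xi$,
\[
\E_{v\sim P}|\xi(v)|\le\frac{\|\xi\|_Q}\Delta,\qquad\text{where }\|\xi\|_Q:=\E_{u\sim Q}|\xi(u)|.
\]
\end{lemma}

\begin{proof}
In $C(\Sigma)$, the cone of finite sums $\sum_j|\xi_j(\cdot)|$ is disjoint from the open convex set
$\{g:1<g<\Delta\}$. Indeed, a common element would give an embedding into $L_1$ with distortion less
than~$\Delta$. By the Hahn--Banach theorem, some nonzero signed measure $\pi=\pi_+-\pi_-$ has
$\int|\xi|\,d\pi\ge0$ for all $\xi$, and $\int g\,d\pi\le0$ on that open set. The second condition gives
$\Delta\pi_+(\Sigma)\le\pi_-(\Sigma)$, so $\pi_-\ne0$. The first then forces $\pi_+\ne0$.
Normalize $\pi_-$ and $\pi_+$ to obtain $P$ and~$Q$.
\end{proof}

The next lemma provides a bounded perturbation that damps every frequency with large $\|\xi\|_Q$.
The use of an Auerbach basis together with Cauchy variables comes from $L_1$ subspace embeddings~\citep{sw}.

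\begin{lemma}\label{lem:noise}
For any probability measure $Q$ on $\Sigma$, there is a random vector $Y$ with
$\|Y\|\le A:=C\log(2d)$ such that $|\E e^{\mathrm i\xi(Y)}|\le1/2$ whenever $\|\xi\|_Q\ge4$.
\end{lemma}

\begin{proof}
The span of the support of $Q$ has some dimension $d'\le d$, and $\|\cdot\|_Q$ is a norm on its dual.
Take an Auerbach basis $\xi_1,\dots,\xi_{d'}$ for this norm. Thus $\|\xi_j\|_Q=1$, and the coefficients of any
$\xi$ in this basis have absolute value at most $\|\xi\|_Q$. The function
$w(u)=\frac12+\frac1{2d'}\sum_j|\xi_j(u)|$ is a probability density with respect to~$Q$.
Draw $u$ from $wQ$ and put $\tilde u=u/w(u)$. Then
\[
\|\tilde u\|\le2,\qquad\E|\xi(\tilde u)|=\|\xi\|_Q,\qquad|\xi(\tilde u)|\le2d\,\|\xi\|_Q.
\]
Let $N=8d$ and $Y'=N^{-1}\sum_{j=1}^N\tau_j\tilde u_j$, where the $\tilde u_j$ are copies of $\tilde u$,
the $\tau_j$ are standard Cauchy variables, and all are independent. We have
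\[
\E e^{\mathrm i\xi(Y')}=\big(\E e^{-|\xi(\tilde u)|/N}\big)^N.
\]
If $\|\xi\|_Q=4$, the inequality $e^{-t}\le1-t/2$ on $[0,1]$ bounds this by $(1-2/N)^N\le e^{-2}$.
The expression decreases when $\xi$ is scaled up, so the bound holds whenever $\|\xi\|_Q\ge4$.

With probability at least $11/12$, all $|\tau_j|$ are at most $12N$. Moreover,
$\E[|\tau_1|\one\{|\tau_1|\le12N\}]=O(\log N)$. By Markov's inequality, $\Pr(\|Y'\|>A)\le1/6$ for a suitable
$A=C\log(2d)$. Set $Y=Y'\one\{\|Y'\|\le A\}$. This changes the characteristic function by at most $1/3$,
and $e^{-2}+1/3<1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}(b)}

Let $k=\lfloor\log n\rfloor$. The assumptions imply $\Delta\ge8k^2$. Take $P,Q$ from Lemma~\ref{lem:hb}, and
$Y,A$ from Lemma~\ref{lem:noise}.

\paragraph{The dataset.}
Draw $v_1,\dots,v_k$ independently from $P$. For $c\in\{0,1\}^k$, set
\[
x_c=2\delta\sum_{l=1}^kc_lv_l,\qquad y_c=(-1)^{c_1+\dots+c_k}.
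\]
There are at most $n$ points, and their diameter is at most $2\delta k\le1$.
Choose, measurably in $v_l$, a functional $\ell_l$ of dual norm one with $\ell_l(v_l)=1$.
By independence and Lemma~\ref{lem:hb},
\[
\E\sum_{l\ne l'}|\ell_l(v_{l'})|\le k^2/\Delta\le1/8.
\]
With probability at least $3/4$, this sum is at most $1/2$. On that event, $c_l\ne c'_l$ implies
$\|x_c-x_{c'}\|\ge|\ell_l(x_c-x_{c'})|\ge\delta$, so we have an $(n,\delta)$-dataset.

\paragraph{The perturbation.}
Let $Z=\frac\epsilon{krA}(Y_1+\dots+Y_{kr})$, with independent copies of $Y$. Then $\|Z\|\le\epsilon$.
Given the $v_l$, let $\lambda=2^{-k}\sum_cy_c\,\mathrm{Law}(x_c+Z)$. Its Fourier transform satisfies
\[
\E_{v_1,\dots,v_k}|\hat\lambda(\xi)|^2
=\big|\E e^{\mathrm i\xi(Z)}\big|^2\ \big(\E_{v\sim P}\sin^2(\delta\xi(v))\big)^k.
\]
Both factors are at most one. If $\|\xi\|_Q\ge4krA/\epsilon$, the first is at most $4^{-kr}$ by
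Lemma~\ref{lem:noise}. Otherwise, $\sin^2t\le|t|$ and Lemma~\ref{lem:hb} give
\[
\E_{v\sim P}\sin^2(\delta\xi(v))\le\frac{4krA\delta}{\epsilon\Delta}\le4^{-r}.
\]
The last step uses the assumption on $\epsilon$ with a large enough constant, together with $r\le2^r$ and
$kA=O(\log^2(nd))$. Hence $\E|\hat\lambda(\xi)|^2\le4^{-kr}$ for every~$\xi$.

\paragraph{Averaging over translations.}
Fix a kernel with feature map $\Phi$. Let $a$ be uniform in $[0,L)^d$, independently of the $v_l$.
Take $L$ so large that the ball of radius $2$ around $a$ lies in this cube with probability at least $3/4$.
Let $\tilde\Phi$ be the periodic extension of the restriction of $\Phi$ to the cube.
Its Fourier coefficients $\phi_\xi$ satisfy $\sum_\xi\|\phi_\xi\|^2\le1$. By Fubini's theorem and Parseval's identity,
\[
\E\Big\|\int\tilde\Phi(a+z)\,d\lambda(z)\Big\|^2=\sum_\xi\|\phi_\xi\|^2\,\E|\hat\lambda(\xi)|^2\le4^{-kr}.
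\]
With probability at least $1/2$, the points $a+x_c$ form an $(n,\delta)$-dataset and $\tilde\Phi=\Phi$ on their
$\epsilon$-balls. For some outcome in this event, the squared norm above is at most $2\cdot4^{-kr}$.
Every $f$ that separates these balls with margin one then satisfies
\[
1\le\int f(a+z)\,d\lambda(z)\le\sqrt2\,2^{-kr}\|f\|_\Hc.
\]
Since $2^k\ge n/2$, the claim follows. \qed

\section{Details on Adversarial Training}\label{app:train}

We prove Proposition~\ref{prop:train}. The argument adapts the perceptron-type analysis of~\citet{ji},
with estimates uniform in the input as in~\citet{zhang}. On the balls, $|z|\le3/2$ and $1\le|\tilde z|\le2$.
Note that $M\ge1$, and that the infimum defining $M$ is attained because the constraint set is closed and convex.

\paragraph{A bounded representation with step features.}
Write an optimal separator as $f(z)=\operatorname{Re}\E[c(\omega)e^{\mathrm i\langle\omega,z\rangle}]$, where
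$\omega$ is standard Gaussian in $\R^d$ and $\E|c(\omega)|^2\le M^2$. For $T>0$, define $g(t)=e^{-\mathrm iT}$ on
$[-T-1,-T]$, $g(t)=\mathrm ie^{\mathrm it}$ on $(-T,T]$, and $g(t)=0$ elsewhere.
The integral $\int g(t)\one\{u>t\}\,dt$ equals $e^{\mathrm iu}$ for $|u|\le T$, and always has modulus at most one.
Let $\varphi$ be the standard normal density. For a standard Gaussian $w=(\omega,b)\in\R^{d+1}$, put
$v_0(w)=\operatorname{Re}(c(\omega)g(-b))/\varphi(b)$. On the balls,
\[
\big|\E[v_0(w)\one\{\langle w,\tilde z\rangle>0\}]-f(z)\big|
\le2M\Pr(|\langle\omega,z\rangle|>T)^{1/2}\le\tfrac14
\]
for $T=C\sqrt{\log(2M)}$. Also, $\|v_0\|_{L^2}\le M/\varphi(T+1)\le(2M)^C$.
Setting $v_0$ to zero where $|v_0|>4\|v_0\|_{L^2}^2$ changes the expectation by at most $1/4$.
After doubling, we obtain a function $v$ with $|v|\le B$, where $1\le B\le(2M)^C$, such that on ball~$i$
\[
y_i\,\E[v(w)\one\{\langle w,\tilde z\rangle>0\}]\ge1.
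\]

\paragraph{Estimates near the initialization.}
Let $W_0=(w_j^0)$ be the initial weights, $\tau=m^{-1/3}$ and $\kappa=C\sqrt{(d+\log(1/\beta))/m}$.
Half-spaces and slabs have VC dimension $O(d)$. By the uniform law of large numbers for VC classes, with
probability at least $1-\beta$ the following hold simultaneously for all~$z$:
the average of $v(w_j^0)\one\{\langle w_j^0,\tilde z\rangle>0\}$ is within $B\kappa$ of its mean, and the
fraction of $j$ with $|\langle w_j^0,\tilde z\rangle|\le\tau$ is at most $\tau+\kappa$.

Let $R=16B$ and $\|W-W_0\|_F\le R$, and let $z$ lie in ball~$i$. A neuron whose activation pattern at $z$ has
changed satisfies $|\langle w_j^0,\tilde z\rangle|\le2|w_j-w_j^0|$. The fraction of such neurons is therefore at most
\[
\psi:=\tau+\kappa+\frac{4R^2}{m\tau^2}\le\frac1{4R^2},
\]
where the inequality holds once $m\ge CB^{12}(d+\log(1/\beta))$.
Let $U$ have rows $a_jv(w_j^0)e_{d+1}/\sqrt m$, so that $\|U\|_F\le B$. Then
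\[
y_i\langle\nabla_Wf_W(z),U\rangle\ge1-B\kappa-B\psi\ge\tfrac12 .
\]
Since $f_{W_0}=0$, only changed neurons contribute to $\langle\nabla_Wf_W(z),W_0\rangle$.
The Cauchy--Schwarz inequality bounds its absolute value by $2R\sqrt\psi\le1$.
Finally, $\|\nabla_Wf_W(z)\|_F\le2$, and $\langle\nabla_Wf_W(z),W\rangle=f_W(z)$ by homogeneity.

\paragraph{Counting updates.}
An update from such a $W$ has $y_if_W(z)<1$. It increases $\|W-W_0\|_F^2$ by at most $2(1+1)+4=8$, and increases
$\langle W-W_0,U\rangle$ by at least $1/2$. Since $R^2=8\cdot32B^2$, induction shows that these estimates apply to each of
the first $\lfloor32B^2\rfloor+1$ updates. After $t$ of them, $t/2\le B\sqrt{8t}$, that is, $t\le32B^2$.
There are therefore at most $32B^2\le(2M)^C$ updates. \qed

\end{document}
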